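# A Short Proof of the Degrees of Freedom Formula for the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pouliot, Xie and Liu showed that the degrees of freedom of the synthetic control method (SCM) equal the expected dimension of the affine hull of the donors that receive positive weight. We give a short proof, valid for every donor matrix and every choice among multiple solutions. The fit is continuous, and at each outcome it agrees with one of finitely many affine maps. These two facts determine its Jacobian almost everywhere. No Lagrange multipliers, faces of polyhedra, or stability results for the active set are needed. The argument also covers covariates and the penalized variants, where it corrects one formula.

**Keywords:** Synthetic Controls, Degrees of Freedom, Stein's Lemma, Continuous Selections.

## 1 Introduction

The synthetic control method approximates a treated series by a convex combination of donor series (Abadie, Diamond & Hainmueller, 2010). It typically selects a few donors out of many, and one may ask what this selection costs in model flexibility. The main theorem of Pouliot, Xie and Liu (2022), henceforth PXL, says that it costs nothing. The degrees of freedom are the expected dimension of the affine hull of the selected donors. When those donors are affinely independent, this dimension is their number minus one.

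This note proves that theorem in a few lines.

#### Degrees of freedom

Stein's (1981) lemma reduces the problem to finding the Jacobian of the fit. The calculation would be easy if the set of active donors were fixed. The difficulty is that this set moves with the outcome and need not be unique.

Earlier work handles the difficulty in two ways. The first, used for the lasso by Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012), shows that the active set is locally stable. PXL take this route. They encode the Karush–Kuhn–Tucker (KKT) conditions in a countable family of polyhedra, project these onto the outcome space, and discard the boundaries. A second argument shows that different solutions give the same rank. Recently, Schmelzer and Hastie (2026, Proposition 5) obtained a formula under general linear constraints by differentiating the KKT system, in a framework that assumes the system is nonsingular.

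The second way is geometric, and it is the shortest earlier route we know. One uses the faces of a polyhedron and their normal cones to show that projection onto it is locally affine almost everywhere (Meyer & Woodroofe, 2000; Kato, 2009; Tibshirani & Taylor, 2012, Lemma 2). The answer is then the dimension of a face. It remains to show that the active donors of an arbitrary solution span that face almost everywhere. They need not do so everywhere: the center of a square is an average of only two corners. Chen, Lin and Sen (2020, Theorem 3.2) prove a general theorem that includes this step, and PXL obtain a second derivation by citing it.

#### Continuous selections

The proof given here has three steps.

1. Positive weights can be perturbed in both directions. The fit is therefore the projection of the outcome onto the affine hull of the active donors.
2. There are finitely many such projections, and two different ones agree only on a null set.
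3. Away from those null sets, the fit cannot switch from one projection to another, because it is continuous.

Hence the Jacobian is almost everywhere that of the projection in step 1, and its trace is the dimension of the affine hull. We never construct a solution at a perturbed outcome, and we use no optimality condition for the inactive donors. Step 1 holds for every solution, so non-uniqueness needs no separate treatment.

The ingredients are known. Step 1 underlies active-set algorithms such as that of Wolfe (1976). Steps 2 and 3 are the affine case of a principle from nonsmooth analysis: a continuous selection of finitely many smooth maps has, almost everywhere, the derivative of the selected map. See Scholtes (2012), who treats polyhedral projections as such selections, and Bolte and Pauwels (2020, Proposition 3). Our contribution is the observation that this principle, applied to maps indexed by the supports of solutions, replaces the stability, invariance and face arguments together. We prove the case we need as Lemma A.1.

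#### Framework and notation

The treated series is $Y\in\mathbb R^n$, and the donor series are the columns $X_1,\dots,X_p$ of $X\in\mathbb R^{n\times p}$. All expectations are conditional on the donors and covariates. For a matrix $M$, we write $M_A$ for its columns indexed by $A$, and $\mathcal H(M)$ for the convex hull of its columns. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix. We treat all the degrees of freedom formulas of PXL, but not their asymptotic or empirical results.

## 2 The Synthetic Control Method

For each estimator, $\hat\beta(y)$ denotes an arbitrary solution at the outcome $y$. Its active set is $\mathcal A=\mathcal A(y)=\{j:\hat\beta_j(y)\ne0\}$. The fit $\hat Y(y)$ is $X\hat\beta(y)$, plus the intercept if there is one.

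### 2.1 The Synthetic Control Method Without Covariates

The weights solve

$$
\min_{\beta\in\mathbb S}\ \|y-X\beta\|^2,\qquad \mathbb S=\{\beta\ge0:\mathbf 1^T\beta=1\}. \tag{1}
$$

### 2.2 The Synthetic Control Method With Covariates

Let $Z\in\mathbb R^k$ and $D\in\mathbb R^{k\times p}$ hold $k$ covariates for the treated unit and the donors, and fix $V\succ0$. The weights minimize $\|y-X\beta\|^2$ among the minimizers over $\mathbb S$ of $(Z-D\beta)^TV(Z-D\beta)$. Put

$$
C=\begin{pmatrix}D\\ \mathbf 1^T\end{pmatrix},\qquad
c=\begin{pmatrix}Z\\ 1\end{pmatrix},\qquad
\tilde X=\begin{pmatrix}X\\ C\end{pmatrix}.
$$

If $Z\in\mathcal H(D)$, the inner minimum is zero and the problem is

$$
\min_{\beta\in\mathcal B}\ \|y-X\beta\|^2,\qquad \mathcal B=\{\beta\ge0:C\beta=c\}. \tag{2}
$$

Problem (1) is the case $k=0$ of (2), with $C=\mathbf 1^T$ and $c=1$.

### 2.3 The Penalized Synthetic Control Method

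For $\lambda>0$, the estimator of Abadie and L'Hour (2021) solves

$$
\min_{\beta\in\mathbb S}\ \|y-X\beta\|^2+\lambda\sum_{j=1}^p\beta_j\|y-X_j\|^2. \tag{3}
$$

### 2.4 Constrained Ridge and Elastic Net SCM

For $\lambda,\lambda_1>0$, the constrained ridge estimator (Arkhangelsky et al., 2021) and the elastic net estimator (Doudchenko & Imbens, 2016) solve, respectively,

$$
\min_{\beta_0\in\mathbb R,\ \beta\in\mathbb S}\ \|y-\beta_0\mathbf 1-X\beta\|^2+\lambda\|\beta\|^2, \tag{4}
$$

$$
\min_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}\ \|y-\beta_0\mathbf 1-X\beta\|^2+\lambda\|\beta\|^2+\lambda_1\|\beta\|_1. \tag{5}
$$

## 3 Information Criteria and Degrees of Freedom

Except in Section 3.2, we assume $Y\sim N(\mu,\sigma^2I_n)$, with $\mu$ arbitrary and $\sigma>0$. The degrees of freedom are

$$
\mathrm{df}(\hat Y)=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{Cov}(Y_i,\hat Y_i).
$$

We use Stein's (1981) lemma in the following form. If $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, with Jacobian $\nabla f$ almost everywhere, then

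$$
E\big[f(Y)(Y-\mu)^T\big]=\sigma^2E\big[\nabla f(Y)\big]. \tag{6}
$$

Each entry of (6) is an integration by parts in one coordinate against the normal density. For a Lipschitz fit, taking traces gives $\mathrm{df}(\hat Y)=E[\mathrm{Tr}\,\nabla\hat Y]$.

### 3.1 The Degrees of Freedom of the Synthetic Control Methods

For a nonempty set $A$ of donors, let $\Pi_A$ be the orthogonal projector onto

$$
L_A=\{X_Av:\ C_Av=0\}.
$$

Without covariates, $L_A$ is the linear space parallel to the affine hull of the donors in $A$. The last display of the following result is the main theorem of PXL, their Proposition 3.1.

**Proposition 3.1 (Degrees of Freedom of SCM).** *Consider (2) with any $X$, $D$ and $Z$ for which $\mathcal B\neq\emptyset$. For almost every $y$, the active set $\mathcal A$ of every solution at $y$ satisfies $\nabla\hat Y(y)=\Pi_{\mathcal A}$. For any choice of solutions,*

$$
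\mathrm{df}(\hat Y)=E\big[\mathrm{rank}(\tilde X_{\mathcal A})-\mathrm{rank}(C_{\mathcal A})\big].
$$

*In particular, for the synthetic control method without covariates,*

$$
\mathrm{df}(\hat Y)=E\big[\mathrm{rank}(\tilde X_{\mathcal A})\big]-1.
$$

With continuously distributed data, the ranks can be evaluated. The next three statements give Propositions 3.5 and 3.6 and Corollaries 3.1 and 3.2 of PXL. In all three, $Z$ is fixed.

**Proposition 3.2 (Degrees of Freedom of SCM With Matched Covariates).** *Suppose $D$ has a Lebesgue density. With probability one over $D$, if $Z\in\mathcal H(D)$ then*

$$
\mathrm{df}(\hat Y)=E\big[\mathrm{rank}(\tilde X_{\mathcal A})\big]-k-1.
$$

**Corollary 3.1.** *Let $k\ge0$ and suppose $(X,D)$ has a Lebesgue density. With probability one, the following hold for (2) whenever $\mathcal B\ne\emptyset$.*

*(i) For any choice of solutions, $\mathrm{df}(\hat Y)=E\min\{|\mathcal A|,\,n+k+1\}-k-1$.*

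*(ii) For every $y\notin X\mathcal B$, the solution is unique and $|\mathcal A|\le n+k$.*

*(iii) Every $y$ admits a solution with $|\mathcal A|\le n+k+1$. If such solutions are chosen, then*

$$
\mathrm{df}(\hat Y)=E|\mathcal A|-k-1.
$$

**Remark 3.1.** By (ii), the choice in (iii) matters only when the fit is perfect. There it cannot be dropped. With $n=1$, $k=0$ and three donors, an outcome strictly between the extreme donors has a solution with three positive weights, although the fit has slope one.

**Proposition 3.3 (Degrees of Freedom of SCM With Unmatched Covariates).** *Suppose $D$ has a Lebesgue density. With probability one over $D$, if $Z\notin\mathcal H(D)$ then $\mathrm{df}(\hat Y)=0$.*

We turn to the penalized estimators, for which $k=0$.

**Proposition 3.4 (Degrees of Freedom of Penalized SCM).** *For any $X$ and any choice of solutions of (3),*

$$
\mathrm{df}(\hat Y)=(1+\lambda)\big(E[\mathrm{rank}(\tilde X_{\mathcal A})]-1\big).
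$$

**Remark 3.2.** If $X$ has a density, this rank is almost surely $\min\{|\mathcal A|,n+1\}$. Proposition 3.2 of PXL has $\min\{|\mathcal A|,n\}$ in its place, which is too small when $n+1$ donors are active.

For example, take $n=1$ and two donors $X_1<X_2$ with midpoint $m$. By (9) below, the fit is $m+(1+\lambda)(y-m)$ truncated to $[X_1,X_2]$. This function is nondecreasing and nonconstant, so its degrees of freedom are positive. The expression with $\min\{|\mathcal A|,n\}$ gives zero. The criterion that PXL compute uses $|\mathcal A|-1$, and it agrees with Proposition 3.4 whenever the active donors are affinely independent.

The next result recovers Propositions 3.3 and 3.4 of PXL. The elastic net formula is due to Tibshirani and Taylor (2012).

**Proposition 3.5 (Degrees of Freedom of Constrained Ridge and Elastic Net SCM).** *Let $W=(I_n-n^{-1}\mathbf 1\mathbf 1^T)X$ and $Q=W_{\mathcal A}^TW_{\mathcal A}+\lambda I$. Let $s_1^2,\dots,s_{|\mathcal A|}^2$ be the eigenvalues of $W_{\mathcal A}^TW_{\mathcal A}$. For any $X$, the degrees of freedom of (4) and (5) are, respectively,*

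$$
E\left[\sum_{j=1}^{|\mathcal A|}\frac{s_j^2}{s_j^2+\lambda}+\lambda\,\frac{\mathbf 1^TQ^{-2}\mathbf 1}{\mathbf 1^TQ^{-1}\mathbf 1}\right]
\qquad\text{and}\qquad
1+E\left[\sum_{j=1}^{|\mathcal A|}\frac{s_j^2}{s_j^2+\lambda}\right].
$$

### 3.2 Information Criteria Under General Covariance

The argument also allows heteroskedasticity and serial correlation. The covariance matrix may even be singular, as it is for a demeaned series.

**Proposition 3.6 (Unbiased Risk Estimate).** *In the setting of Proposition 3.1, let $Y\sim N(\mu,\Sigma)$ with $\Sigma$ positive semidefinite. For any choice of solutions,*

$$
E\|\hat Y-\mu\|^2=E\Big[\|Y-\hat Y\|^2+2\,\mathrm{Tr}(\Pi_{\mathcal A}\Sigma)\Big]-\mathrm{Tr}\,\Sigma.
$$

For $\Sigma=\sigma^2I_n$, the bracket is the information criterion of PXL with known variance.

## 4 Conclusion

The degrees of freedom of the synthetic control method follow from two properties of its fit. It is Lipschitz in the outcome, and the active set of any solution specifies an affine formula for it. One need not know the region on which each formula holds. The same two properties give the degrees of freedom of the penalized variants.

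## Appendix A: Lemmas and Proofs of Main Results

**Proof roadmap.** Section A.1 differentiates a continuous selection of affine maps. Section A.2 recalls, with its textbook proof, that the fit is Lipschitz. Section A.3.1 combines the two and completes the proof of the main theorem. The remaining subsections treat the variants.

### A.1 Divergence of a Continuous Selection

**Lemma A.1.** *Let $\mathcal F$ be a finite set of affine maps from $\mathbb R^n$ to $\mathbb R^n$. Let $f$ be continuous and agree at each point with some member of $\mathcal F$. There is a closed Lebesgue-null set $\mathcal N$ with the following property: if $y\notin\mathcal N$, $g\in\mathcal F$ and $g(y)=f(y)$, then $f=g$ on a neighborhood of $y$.*

*Proof.* Let $\mathcal N$ be the set of points at which two distinct members of $\mathcal F$ agree. It is a finite union of proper affine subspaces, so it is closed and null. For $y$ and $g$ as stated, every $h\in\mathcal F\setminus\{g\}$ has $h(y)\ne f(y)$. By continuity, these finitely many inequalities persist on a neighborhood of $y$. There, $g$ is the only member of $\mathcal F$ with which $f$ can agree. ∎

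Note that $\mathcal F$ is a set of maps. Below, active sets that produce the same map contribute a single member.

### A.2 Regularity of the Fit

**Lemma A.2.** *Let $\rho$ be a real-valued convex function on a convex set $B\subseteq\mathbb R^p$. Suppose $\beta$ minimizes $\|y-Xb\|^2+\rho(b)$ over $b\in B$, and $\beta'$ does the same with $y'$ in place of $y$. Then $\|X\beta'-X\beta\|\le\|y'-y\|$. In particular, all solutions at $y$ have the same fit.*

*Proof.* Put $d=X\beta'-X\beta$. Comparing $\beta$ with $\beta+t(\beta'-\beta)$, using the convexity of $\rho$, and letting $t\downarrow0$ gives

$$
2(y-X\beta)^Td\le\rho(\beta')-\rho(\beta).
$$

Add the same inequality with the roles exchanged. The result is $\|d\|^2\le(y'-y)^Td\le\|y'-y\|\,\|d\|$. ∎

The main theorem needs only $\rho=0$, which is the fact that projection onto a convex set is nonexpansive.

### A.3 Proofs of Main Results

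#### A.3.1 Unpenalized SCM

**Proof of Proposition 3.1.** For each set $A$ that is the support of a point of $\mathcal B$, let $P_A$ be the orthogonal projection onto the affine space $\{X_Aw:C_Aw=c\}$. It is an affine map with linear part $\Pi_A$.

Let $\hat\beta$ be any solution at any $y$, with active set $A$, and let $C_Av=0$. Since $\hat\beta_A>0$, replacing $\hat\beta_A$ by $\hat\beta_A+tv$ preserves feasibility for small $t$ of either sign. The derivative of the loss at $t=0$ therefore vanishes, so $(y-\hat Y(y))^TX_Av=0$. Since $\hat Y(y)$ lies in the affine space above,

$$
y-\hat Y(y)\perp L_A\qquad\text{and}\qquad\hat Y(y)=P_A(y). \tag{7}
$$

The fit is Lipschitz by Lemma A.2. By (7), Lemma A.1 applies with $\mathcal F=\{P_A\}$. It gives $\nabla\hat Y(y)=\Pi_A$ for every $y\notin\mathcal N$ and every solution at $y$. In particular, $\Pi_{\mathcal A(y)}$ is locally constant off $\mathcal N$, hence measurable, however the solutions are chosen. By (6),

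$$
\mathrm{df}(\hat Y)=E[\mathrm{Tr}\,\Pi_{\mathcal A}]=E[\dim L_{\mathcal A}].
$$

Finally, $X_A$ maps $\ker C_A$ onto $L_A$ with kernel $\ker\tilde X_A$. Hence

$$
\dim L_A=\dim\ker C_A-\dim\ker\tilde X_A=\mathrm{rank}(\tilde X_A)-\mathrm{rank}(C_A). \tag{8}
$$

Without covariates, $C_A=\mathbf 1^T$ has rank one. ∎

#### A.3.2 Covariates and Continuous Data

**Proof of Proposition 3.2.** With probability one, any $k$ or fewer of the vectors $D_j-Z\in\mathbb R^k$ are linearly independent. Let $A$ be the support of a point of $\mathcal B$, so that $c$ is in the column space of $C_A$. If $\mathrm{rank}(C_A)\le k$, then $c=Cw$ for some $w$ with at most $k$ nonzero entries. This says that $\sum_jw_j=1$ and $\sum_jw_j(D_j-Z)=0$, a contradiction. So $\mathrm{rank}(C_A)=k+1$, and Proposition 3.1 applies. ∎

**Proof of Corollary 3.1.** Every square minor of $\tilde X$ that includes the row of ones is a nonzero polynomial in $(X,D)$. Hence, with probability one, $\mathrm{rank}(\tilde X_A)=\min\{|A|,n+k+1\}$ for all $A$. Part (i) now follows from Propositions 3.1 and 3.2.

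If $y\notin X\mathcal B$, the residual is nonzero, so (7) gives $\dim L_{\mathcal A}\le n-1$. By (8), $\mathrm{rank}(\tilde X_{\mathcal A})\le n+k$. Thus every solution has $|\mathcal A|\le n+k$, and the columns of $\tilde X_{\mathcal A}$ are independent. As in PXL, apply this to the midpoint of two solutions, which is a solution supported on the union of their supports. The two solutions have the same value of $\tilde X\beta$, so they coincide. This proves (ii).

By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^{n+k+1}$ is a nonnegative combination of at most $n+k+1$ of them. Applied to $\tilde X\hat\beta$, this yields a solution with $|\mathcal A|\le n+k+1$. Part (iii) then follows from (i). ∎

**Proof of Proposition 3.3.** The inner problem is (1) with outcome $V^{1/2}Z$ and donor matrix $V^{1/2}D$. This matrix has a density, and $V^{1/2}Z\notin\mathcal H(V^{1/2}D)$. By Corollary 3.1(ii) without covariates, the inner minimizer is unique. The fit therefore does not depend on $Y$. ∎

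#### A.3.3 Penalized SCM

**Proof of Proposition 3.4.** Put $q_j=\|X_j\|^2$. Expanding the squares shows that, on $\mathbb S$, the objective of (3) equals

$$
\|(1+\lambda)y-X\beta\|^2+\lambda q^T\beta-\lambda(1+\lambda)\|y\|^2. \tag{9}
$$

By Lemma A.2, the fit is unique and Lipschitz. For a solution with active set $A$, the perturbation used for (7) gives

$$
\big((1+\lambda)y-\hat Y(y)\big)^TX_Av=\tfrac\lambda2\,q_A^Tv\qquad\text{whenever }\mathbf 1^Tv=0.
$$

Suppose $y'$ also has a solution with active set $A$, and put $d=\hat Y(y)-\hat Y(y')$. Then $d\in L_A$. Subtracting the two conditions gives $(1+\lambda)(y-y')-d\perp L_A$. Hence

$$
\hat Y(y)=\hat Y(y')+(1+\lambda)\Pi_A(y-y').
$$

Fixing one $y'$ for each active set that occurs gives a finite family of affine maps. Lemma A.1 yields $\nabla\hat Y=(1+\lambda)\Pi_{\mathcal A}$ almost everywhere. Now apply (6) and (8). ∎

#### A.3.4 Constrained Ridge and Elastic Net SCM

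**Proof of Proposition 3.5.** Minimizing over $\beta_0$ gives $\hat Y(y)=n^{-1}\mathbf 1\mathbf 1^Ty+W\hat\beta(y)$. Here $\hat\beta(y)$ minimizes $\|y-W\beta\|^2$ plus the penalty, over $\mathbb S$ for (4) and over $\mathbb R^p$ for (5). The fit is Lipschitz by Lemma A.2.

Suppose the solutions at $y$ and $y'$ have the same sign vector, with active set $A$. Put $\delta=\hat\beta_A(y)-\hat\beta_A(y')$. Perturb the active coordinates and subtract the two first-order conditions. The $\ell_1$ terms cancel, leaving

$$
v^T\big(Q\delta-W_A^T(y-y')\big)=0.
$$

For (5), this holds for all $v$. For (4), it holds for all $v\perp\mathbf 1$, and also $\delta\perp\mathbf 1$. Solving gives $\delta=RW_A^T(y-y')$, where

$$
R=Q^{-1}-\frac{Q^{-1}\mathbf 1\mathbf 1^TQ^{-1}}{\mathbf 1^TQ^{-1}\mathbf 1}\quad\text{for (4)},\qquad R=Q^{-1}\quad\text{for (5)}.
$$

Fix one $y'$ for each sign vector that occurs. Lemma A.1 gives $\nabla\hat Y=n^{-1}\mathbf 1\mathbf 1^T+W_{\mathcal A}RW_{\mathcal A}^T$ almost everywhere, where the second term is zero if $\mathcal A$ is empty. The trace is $1+\mathrm{Tr}\big(R(Q-\lambda I)\big)$. The term $Q^{-1}$ of $R$ contributes $\sum_js_j^2/(s_j^2+\lambda)$. For (4), the rank-one term contributes $-1+\lambda\,\mathbf 1^TQ^{-2}\mathbf 1/\mathbf 1^TQ^{-1}\mathbf 1$. Now apply (6). ∎

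#### A.3.5 General Covariance

**Proof of Proposition 3.6.** Write $Y=\mu+SG$, with $S=\Sigma^{1/2}$ and $G\sim N(0,I_n)$. The map $u\mapsto\hat Y(\mu+Su)$ is Lipschitz. Because (7) holds at every outcome, Lemma A.1 applies to it with the affine maps $u\mapsto P_A(\mu+Su)$. Its Jacobian is therefore $\Pi_{\mathcal A}S$ for almost every $u$.

By (6), $E[\hat YG^T]=E[\Pi_{\mathcal A}S]$. Multiplying on the right by $S$ and taking traces gives

$$
E[(\hat Y-\mu)^T(Y-\mu)]=E[\mathrm{Tr}(\Pi_{\mathcal A}\Sigma)].
$$

The claim follows by taking expectations in

$$
\|\hat Y-\mu\|^2=\|Y-\hat Y\|^2+2(\hat Y-\mu)^T(Y-\mu)-\|Y-\mu\|^2.
$$

∎
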